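# Aggregating many estimators using self-correcting weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $G$ subsamples of size about $n$ each report only an estimate and its estimated variance. Weights built from these variances are correlated with the estimates. This adds a bias to that of the estimators, and existing uniform inference needs $G=o(n)$. This paper asks whether the weights can be chosen so that the biases cancel, and gives three results. First, the weights with this property are characterized for canonical likelihoods such as logit and Poisson regression. For a scalar parameter they are the square roots of the usual random-effects weights. They give inference that is uniform in the degree of heterogeneity for $G=o(n^2)$, and for $G=o(n^3)$ if heterogeneity is normal. For a vector parameter they exist under homogeneity but not under full-rank heterogeneity. Second, multiplying inverse-variance weights by a ratio of determinants extends inference on a common parameter to $G=o(n^3)$ and the Cochran Q test to $G=o(n^4)$, with subsample-specific nuisance parameters. Third, for just-identified instrumental variables with symmetric errors, a signed root of the weights cancels the bias exactly, at every subsample size and instrument strength.

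## 1 Introduction

A meta-analyst, or a server collecting results from many sites, often sees nothing but standard estimation output. Guerre and Wang (2026) study weighted averages of such estimates when their number $G$ grows with the average subsample size $n$. They isolate three sources of bias: the bias of each estimator, the interaction between an estimator and its estimated weight, and the correlation between the weight and the subsample parameter. Each can be of order $1/n$. They make all three negligible by assuming $G=o(n)$, and their adaptive weights then deliver optimal inference whether or not the parameter varies across subsamples.

Inference depends only on the sum of the three terms, and two of them are controlled by the choice of weights. We therefore ask whether estimated weights can remove the bias of the estimators they average. That bias depends on third moments of each subsample's design, which cannot be recovered from the reported output. Nevertheless such *self-correcting* weights exist for both classes of models simulated by Guerre and Wang, namely logit and instrumental variables.

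The distributed estimation literature relaxes the condition $G=o(n)$ (Zhang et al., 2013; Rosenblatt and Nadler, 2016) by using more information. Gu and Chen (2023) reach $G=o(n^2)$ for a common parameter of general M-estimators, with each site splitting its sample and estimating its own bias. For identically distributed subsamples, a bias of order $n^{-2}$, up to logarithms, is obtained by Huang and Huo (2019) with a second round of communication, and by Wang et al. (2024) with a known covariate distribution. Refitting each subsample with the penalty of Firth (1993) also gives this order. These methods cannot be run on published output alone.

In meta-analysis, the distortions caused by estimated variances are well documented; see Copas and Lozada-Can (2009). One response is to weight by sample size (Bakbergenuly et al., 2020), which does not itself remove the estimator bias. Another is to correct the moments of the Cochran (1937) statistic for a given effect measure (Kulinskaya et al., 2011). Inverse standard error weights are not new: they amount to adding $z$-scores, as in Singh et al. (2005). The closest antecedent of our scalar cancellation is Section 8 of Di Caterina and Kosmidis (2019), whose formula shows that the Wald statistic for a binomial log-odds has no first-order bias at the true value.

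A third related area is higher-order theory. Our determinant factor is related to the Jeffreys penalty of Firth (1993) and to the $p^*$ formula of Barndorff-Nielsen (1983). Our second-moment identity adapts the integration by parts behind the moment-map Stein kernel of Fathi (2019). For instrumental variables, the dependence between an estimate and its standard error is studied by Lee et al. (2022) and Keane and Neal (2023). Andrews and Armstrong (2017) obtain unbiased estimators from the reduced form and a known first-stage sign.

We add to this work in three ways, using only reported estimates and variances and, for weak instruments, a first-stage sign. Theorem 4.2 characterizes the self-correcting weights of canonical likelihoods, and Theorem 4.4 uses them to extend uniform inference on a scalar parameter to $G=o(n^2)$ or $G=o(n^3)$. Theorem 4.6 allows $G=o(n^3)$ for a common parameter and $G=o(n^4)$ for testing homogeneity, with unknown designs that differ across subsamples. Theorem 4.7 removes every restriction linking $G$ and $n$ for instrumental variables. The price is a narrower class of estimators than in Guerre and Wang (2026) and some additional variance, which we bound in the likelihood case.

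Sections 2 and 3 give the framework and the assumptions. The results are in Section 4, worked examples in Section 5 and conclusions in Section 6. The Appendix contains the proofs.

## 2 Subsamples, estimators and weights

**Subsamples and heterogeneity.** Subsample $g=1,\dots,G$ has $n_g$ observations and parameter $\theta_g\in\mathbb R^D$, with $D$ fixed. Put $N=\sum_g n_g$ and $n=N/G$. In the random-effects model, $\theta_g=\theta+\delta_g$, where the $\delta_g$ are centered with variance $\Sigma$. Homogeneity means $\Sigma=0$.

**Canonical likelihoods.** Given its covariates, subsample $g$ has log-likelihood $n_g\{\vartheta^\top t_g-\psi_g(\vartheta)\}$, where $t_g$ is the sufficient statistic. Examples are binary and multinomial logit, Poisson regression, and their conditional versions with fixed effects eliminated. Let $\Omega_g=(\nabla^2\psi_g)^{-1}$. The subsample reports $n_g$, the maximum likelihood estimator $\widehat\theta_g$, and $\widehat\Omega_g=\Omega_g(\widehat\theta_g)$. The function $\psi_g$ depends on the covariates and is unknown to the aggregator.

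The estimator can fail to exist. Expectations are therefore taken on an event $A_g$, defined in Appendix A.1, on which it exists. The complement of $A_g$ has probability $O(n^{-p})$ for every $p$.

**Weights for a heterogeneous scalar.** Let $D=1$, let $\bar\theta$ be the mean of the $\widehat\theta_g$, and let

$$\widehat\Sigma=\max\Big\{0,\ \frac1G\sum_g\Big[(\widehat\theta_g-\bar\theta)^2-\frac{\widehat\Omega_g}{n_g}\Big]\Big\}$$

be the moment estimator used by Guerre and Wang. Their adaptive weights are $(\widehat\Sigma+\widehat\Omega_g/n_g)^{-1}$. We use instead

$$\widehat w_g=\Big(\widehat\Sigma+\frac{\widehat\Omega_g}{n_g}\Big)^{-1/2}\Big(\widehat\Sigma+\frac{\omega_g}{n_g}\Big)^{-1/2},\qquad \widetilde\theta=\frac{\sum_g\widehat w_g\widehat\theta_g}{\sum_g\widehat w_g}.\tag{1}$$

Here $\omega_g$ is any nonrandom guess of $\Omega_g(\theta)$, for instance a constant. It affects precision but not validity.

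**Weights for a common parameter.** Split $\theta_g=(\beta_g,\lambda_g)$, where $\beta_g\in\mathbb R^d$ is of interest and $\lambda_g$ is a possibly empty nuisance parameter. Let $\widehat\Omega_g^\beta$ be the $d\times d$ block of $\widehat\Omega_g$ for $\beta$. For nonrandom $a_g>0$, for instance $a_g=1$, set

$$\widehat\rho_g=a_g\frac{\det\widehat\Omega_g^\beta}{(\det\widehat\Omega_g)^{1/2}},\qquad \widehat W_g=\widehat\rho_g\,n_g(\widehat\Omega_g^\beta)^{-1},\qquad \widetilde\beta=\Big(\sum_g\widehat W_g\Big)^{-1}\sum_g\widehat W_g\widehat\beta_g.\tag{2}$$

**Homogeneity test.** Equality of the $\beta_g$ is rejected for large values of

$$\widetilde Q=\frac{\sum_g\big[(\widehat\beta_g-\widetilde\beta)^\top\widehat W_g(\widehat\beta_g-\widetilde\beta)-d\,\widehat\rho_g\big]}{\big(2d\sum_g\widehat\rho_g^{\,2}\big)^{1/2}}.$$

Replacing $\widehat\rho_g$ by $1$ would give the inverse-variance estimator and the standardized Cochran statistic.

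**Instrumental variables.** In this second model $y_g=X_g\theta_g+u_g$, where the regressors $X_g$ and instruments $Z_g$ are $n_g\times D$ and exogenous controls have been partialled out. The subsample reports

$$\widehat\theta_g=(Z_g^\top X_g)^{-1}Z_g^\top y_g,\qquad \widehat V_g=(Z_g^\top X_g)^{-1}S_g(y_g-X_g\widehat\theta_g)(X_g^\top Z_g)^{-1}.$$

The entries of $S_g(e)$ are quadratic forms in $e$ with coefficients depending only on $Z_g$. This covers the classical, robust and clustered variance estimators. The weights are

$$\widehat w_g=\operatorname{sign}(\det Z_g^\top X_g)\,(\det\widehat V_g)^{-1/(2D+2)}.\tag{3}$$

For $D=1$ this is the first-stage sign divided by the square root of the standard error.

## 3 Main assumptions

Fix a constant $\kappa\ge1$. The likelihood results hold along every sequence of models that satisfies their assumptions with this $\kappa$, and hence uniformly over such models.

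**Assumption S.** *The subsamples, together with their parameters, are independent. Both $G$ and $n$ diverge. The numbers $n_g/n$, $\omega_g$ and $a_g$ lie in $[1/\kappa,\kappa]$.*

**Assumption L.** *Each $\psi_g$ is nonrandom and finite on $\mathbb R^D$. For all $\vartheta$ and $2\le k\le8$, both $\|\Omega_g(\vartheta)\|$ and $\|\nabla^k\psi_g(\vartheta)\|$ are at most $\kappa e^{\kappa\|\vartheta\|}$.*

**Assumption He.** *$D=1$, $|\theta|\le\kappa$ and $\delta_g=\Sigma^{1/2}\eta_g$ with $0\le\Sigma\le\kappa$. The $\eta_g$ are i.i.d. with mean $0$ and variance $1$, and $\mathbb E[(1+\eta_g^4)\exp(\delta_g^2/\kappa)]\le\kappa$.*

**Assumption IV.** *The subsamples are independent. Almost surely, $Z_g^\top X_g$ is invertible and $\widehat V_g$ is positive definite. For some $\gamma_g\in\mathbb R^D$, the vectors $u_g$ and $-u_g$ have the same law given $(Z_g,X_g-u_g\gamma_g^\top)$. The deviation $\delta_g$ is centered and independent of $(Z_g,X_g,u_g)$.*

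**Likelihood.** Assumption L holds for logit and Poisson regressions with bounded covariates and uniformly positive definite Gram matrices. Discrete data are allowed. Since $\psi_g$ is nonrandom, the covariates may not depend on $\delta_g$, which is more restrictive than in Guerre and Wang (2026).

**Heterogeneity.** The variance $\Sigma$ may vanish at any rate. The exponential envelopes are there so that a logit model with normal $\delta_g$ is covered.

**Instruments.** Assumption IV holds when the structural and first-stage errors are i.i.d. jointly normal and independent of the instruments and controls, as in the simulations of Guerre and Wang. The unknown vector $\gamma_g$ measures endogeneity.

## 4 Main results

We first compute the total first-order bias and determine the weights for which it vanishes. Sections 4.3 and 4.4 turn the solutions into inference procedures. Section 4.5 treats instrumental variables.

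### 4.1 The three bias terms

Let $w$ map positive definite matrices to $\mathbb R^D$. It represents one row of a weight matrix.

**Proposition 4.1.** *Let Assumptions S and L hold, with $w$ smooth and $\|\theta\|\le\kappa$. Let $\sqrt{n_g}\,\delta_g$ be centered and bounded by $\kappa$, with variance $T$. Then $n_g\mathbb E[w(\widehat\Omega_g)^\top(\widehat\theta_g-\theta)1_{A_g}]=\mathcal B+O(n^{-1/2})$, where*

$$\mathcal B=\frac12\sum_{i,j}w_i\,\partial_j\Omega_{ij}+\sum_{i,j}\Omega_{ij}\,\partial_jw_i+\sum_{i,j}T_{ij}\,\partial_jw_i .\tag{4}$$

*Here $\Omega=\Omega_g(\vartheta)$, $w=w(\Omega_g(\vartheta))$ and $\partial_j=\partial/\partial\vartheta_j$, all evaluated at $\vartheta=\theta$.*

The three sums are the estimator, interaction and correlation biases. All are linear in the same unknown tensor $\nabla^3\psi_g(\theta)$, which is what makes cancellation possible.

For $D=1$ and $w=(T+\Omega)^{-p}$, formula (4) gives $\mathcal B=(\tfrac12-p)\,w\,\Omega'$. Thus equal weights ($p=0$) and adaptive weights ($p=1$) have exactly opposite biases per unit of weight, for every $T$.

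### 4.2 Self-correcting weights

Let $\mathcal O$ be a connected open set of positive definite matrices. A continuously differentiable $w:\mathcal O\to\mathbb R^D$ is *self-correcting at level $T$* if $\mathcal B=0$ for every canonical likelihood with $\Omega(\theta)\in\mathcal O$. The map $w$ may depend on $T$.

**Theorem 4.2.** *A map $w$ is self-correcting as soon as $\mathcal B=0$ for all logit models with offsets. Moreover:*

*(i) If $T=0$, then $w$ is self-correcting if and only if $v=(\det\Omega)^{1/2}w$ satisfies*

$$\frac{d}{ds}\,y^\top v(\Omega+syy^\top)\Big|_{s=0}=0\quad\text{for all }y\in\mathbb R^D,\ \Omega\in\mathcal O.\tag{5}$$

*This holds for the rows of the weights (2), completed by zeros.*

*(ii) If $D=1$ and $T\ge0$, the self-correcting weights are the multiples of $(T+\Omega)^{-1/2}$.*

*(iii) If $D\ge2$ and $T$ is positive definite, only $w=0$ is self-correcting.*

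Condition (5) says that the vector field $v(\nabla^2\phi(\cdot))$ is divergence-free for every smooth $\phi$. For (2) this is the Piola identity, familiar from the theory of null Lagrangians (Ball et al., 1981).

Part (iii) explains why (1) is restricted to a scalar. For a vector parameter with full-rank $\Sigma$ of order $1/n$, every nonzero smooth weighting function leaves a bias of order $1/n$ in some logit design, even if $\Sigma$ is known. With $G$ subsamples of that design, the bias is of order $\sqrt{G/n}$ standard errors.

### 4.3 Uniform inference under heterogeneity

Proposition 4.1 concerns $\Sigma=O(1/n)$. The next result covers every $\Sigma$.

**Proposition 4.3.** *Let Assumptions S, L and He hold, and put $u_g(\vartheta)=(\Sigma+\Omega_g(\vartheta)/n_g)^{-1/2}$. Then*

$$\mathbb E\big[u_g(\widehat\theta_g)(\widehat\theta_g-\theta)1_{A_g}\big]=\mathbb E\big[\delta_gu_g(\theta_g)-\Sigma u_g'(\theta_g)\big]+O(n^{-3/2}).\tag{6}$$

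*The expectation on the right is $O(1/n)$. It is zero if $\Sigma=0$ or $\delta_g$ is normal.*

The three biases thus collapse into the error in Stein's identity for the law of $\delta_g$. To state the consequence, put $v_g=\Sigma+\Omega_g(\theta)/n_g$ and $\bar v_g=\Sigma+\omega_g/n_g$. Let $r^2$ be the ratio of the largest to the smallest $v_g/\bar v_g$, and define

$$\widehat{\mathcal V}=\Big(\sum_g\widehat w_g\Big)^{-2}\sum_g\Big(\widehat\Sigma+\frac{\omega_g}{n_g}\Big)^{-1}.$$

**Theorem 4.4.** *Let Assumptions S, L and He hold. Suppose that $G=o(n^2)$, or that $G=o(n^3)$ and $\delta_g\sim\mathcal N(0,\Sigma)$ with $\Sigma\ge0$. Then the estimator (1) satisfies*

$$\widehat{\mathcal V}^{-1/2}(\widetilde\theta-\theta)\xrightarrow{d}\mathcal N(0,1).$$

*Moreover $\widehat{\mathcal V}/\mathcal V\to1$ in probability, where*

$$\mathcal V=\frac{\sum_g\bar v_g^{-1}}{\big(\sum_g(v_g\bar v_g)^{-1/2}\big)^2}\le\min\left\{\frac{\sum_gv_g\bar v_g^{-2}}{\big(\sum_g\bar v_g^{-1}\big)^2},\ \frac{(1+r)^2}{4r}\cdot\frac1{\sum_gv_g^{-1}}\right\}.\tag{7}$$

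The first bound in (7) is the variance obtained with the guessed weights $1/\bar v_g$. These are equal weights when $n_g$ and $\omega_g$ are constant.

The second bound compares $\mathcal V$ with the optimal variance of Guerre and Wang. There is no loss if $n\Sigma\to\infty$, or if the guesses are asymptotically correct. If each guess is within a factor of two of $\Omega_g(\theta)$, then $r\le2$ and the confidence interval is at most 6.1% longer than the optimal one.

### 4.4 A common parameter and the homogeneity test

In this subsection the $\theta_g$ are nonrandom with $\|\theta_g\|\le\kappa$. The weights (2) were chosen to center the estimator. They also center the quadratic form.

**Proposition 4.5.** *Under Assumptions S and L, with $e_g=\widehat\beta_g-\beta_g$,*

$$\mathbb E\big[n_g^{-1}\widehat W_ge_g1_{A_g}\big]=O(n^{-2}),\qquad \mathbb E\big[(e_g^\top\widehat W_ge_g-d\,\widehat\rho_g)1_{A_g}\big]=O(n^{-2}).$$

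The mean of a Wald statistic ordinarily has a $1/n$ term involving third and fourth cumulants. The second identity removes that term without estimating either.

Let $\rho_g$ and $\Omega^\beta_g$ be the values of $\widehat\rho_g$ and $\widehat\Omega_g^\beta$ at $\theta_g$. Let $\Delta^2=G^{-1}\sum_g\|\beta_g-\bar\beta\|^2$, where $\bar\beta$ is the mean of the $\beta_g$.

**Theorem 4.6.** *Let Assumptions S and L hold.*

*(i) If $\beta_g=\beta$ for all $g$ and $G=o(n^3)$, then*

$$\Big(\sum_g\widehat\rho_g\widehat W_g\Big)^{-1/2}\Big(\sum_g\widehat W_g\Big)(\widetilde\beta-\beta)\xrightarrow{d}\mathcal N(0,\mathrm{Id}).$$

*The asymptotic variance of $\widetilde\beta$ is at most $(1+r)^2/(4r)$ times the efficient variance $\big(\sum_gn_g(\Omega_g^\beta)^{-1}\big)^{-1}$, where now $r=\max_g\rho_g/\min_g\rho_g$.*

*(ii) Let $G=o(n^4)$. Then $\widetilde Q\xrightarrow{d}\mathcal N(0,1)$ if $\Delta=0$, and $\widetilde Q\to+\infty$ in probability if $n\sqrt G\,\Delta^2\to\infty$.*

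When an i.i.d. sample with bounded covariates is split at random and $a_g=1$, the ratio $r$ tends to one. The estimator is then fully efficient for $G=o(n^3)$, after one round of communication and without knowledge of the covariate distribution.

### 4.5 Exact cancellation for instrumental variables

**Theorem 4.7.** *Let Assumption IV hold and use the weights (3). Fix $a\in\mathbb R^D$ and put $\zeta_g=\widehat w_g\,a^\top(\widehat\theta_g-\theta)$.*

*(i) There are functions $k_g$ and $w_{0g}$ of $(Z_g,X_g-u_g\gamma_g^\top,u_g)$, respectively odd and even in the last argument, such that*

$$\widehat w_g(\widehat\theta_g-\theta_g)=k_g,\qquad \widehat w_g=w_{0g}+\gamma_g^\top k_g.$$

*In particular, $\widehat w_g(\widehat\theta_g-\theta_g)$ is symmetric about zero.*

*(ii) Under homogeneity, for all $G$, all $n_g$ and all $x>0$,*

$$\mathbb P\Big(\big|\textstyle\sum_g\zeta_g\big|>x\big(\sum_g\zeta_g^2\big)^{1/2}\Big)\le2e^{-x^2/2}.$$

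*(iii) Under homogeneity or heterogeneity, suppose that $\mathbb E|\widehat w_g|<\infty$ and $\sum_g\mathbb E|\zeta_g|^3/(\sum_g\mathbb E\zeta_g^2)^{3/2}\to0$. Then $\sum_g\zeta_g/(\sum_g\zeta_g^2)^{1/2}\xrightarrow{d}\mathcal N(0,1)$.*

The proof shows that the weighted error is numerically the same as if the regressors were exogenous. Given (i), part (ii) is the usual sign-symmetry argument (Efron, 1969). Confidence sets for $a^\top\theta$ follow by solving a quadratic inequality.

The moment condition in (iii) is mild. Take $D=1$, a fixed instrument, no controls, normal errors and classical standard errors. Then $k_g$ and $\widehat w_g$ have finite third moments as soon as $n_g\ge3$, although $\widehat\theta_g$ has no mean (Appendix A.7).

For power, the instruments should be oriented so that the population first stages are positive. If the signs are not reported and are set to $+1$, the procedure changes with probability at most $\sum_g\mathbb P(\det Z_g^\top X_g<0)$. With one strong instrument and normal errors, this still allows $G$ to grow exponentially in $n$.

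## 5 Analytical illustrations

**Poisson counts and sharpness.** Let $\psi_g(\vartheta)=e^\vartheta$, $n_g=n$ and $\theta_g=0$, so that $\widehat\theta_g=\log t_g$ and $\widehat\Omega_g=1/t_g$. Expansion (A.1) gives the following leading terms.

| Weight | Bias | $G$ at which the bias is half a standard error |
|---|---|---|
| Equal | $-1/(2n)$ | $n$ |
| Inverse variance | $1/(2n)$ | $n$ |
| Self-correcting | $1/(12n^2)$ | $36n^3$ |

If $G/n^3\to c$, the limit in Theorem 4.6(i) becomes $\mathcal N(\sqrt c/12,1)$, so its growth condition is sharp. Also $\mathbb E[nt_g(\log t_g)^21_{A_g}]=1-1/(4n)+O(n^{-2})$, so the unmodified Cochran statistic is off-center when $G$ is of order $n^2$.

Now let $\delta_g=\pm1$ with equal probabilities. The right side of (6) is $-1/(2en)+O(n^{-3/2})$. The condition $G=o(n^2)$ in Theorem 4.4 is therefore sharp as well.

**Two-by-two tables.** For a log odds ratio from a table with cells $a,b,c,d$ and fixed arm sizes, the weight (2) is proportional to $\sqrt{abcd}$. Since

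$$ad-e^\beta bc=2e^{\beta/2}\sqrt{abcd}\,\sinh\big((\widehat\beta-\beta)/2\big),$$

a suitable choice of $a_g$ makes (2) a linearized Mantel and Haenszel (1959) estimator. Theorem 4.6 extends this construction to regression-adjusted estimates.

**Other weights for instrumental variables.** Let $D=1$, so that $\widehat V_g^{-1/2}=\widehat w_g^2$. When the moments exist, Theorem 4.7(i) gives exactly

$$\mathbb E[\widehat V_g^{-1/2}(\widehat\theta_g-\theta_g)]=\gamma_g\mathbb Ek_g^2,\qquad \mathbb E[\widehat V_g^{-1}(\widehat\theta_g-\theta_g)]=\gamma_g\mathbb E[3w_{0g}^2k_g^2+\gamma_g^2k_g^4].$$

Inverse-variance weighting is thus always biased in the direction of the endogeneity. So is the square-root weighting that Theorem 4.2(ii) forces for logit. No single function of the reported variance can be self-correcting for both models.

## 6 Concluding remarks

The dependence between an estimate and its reported variance carries information about the bias of the estimate, and suitable weights use it to cancel that bias. For a scalar parameter, the right power of the precision is one half for canonical likelihoods and one quarter for just-identified instrumental variables.

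The likelihood results need a correctly specified model and the inverse-Hessian variance. Probit models and overidentified estimators are not covered. For a heterogeneous vector parameter, Theorem 4.2(iii) rules out weights that are functions of the reported variance and $\Sigma$. It does not rule out procedures that are nonlinear in the estimates.

## Appendix: Proof section

When a single subsample is considered, we often drop $g$ and write $m=n_g$. Repeated coordinate indices are summed. A quantity is $O_*(x)$ if it is bounded by $Ce^{C\|\theta_g\|}x$, with $C$ free of $g$, $G$, $n$ and the model. For bounded $\theta_g$ this is $O(x)$.

### A.1 An expansion, and proof of Proposition 4.1

Condition on $\theta_g$. Put $K=\kappa e^{\kappa(\|\theta_g\|+1)}$, $\mu=\nabla\psi(\theta_g)$ and $A_g=\{\|t-\mu\|\le1/(4K)\}$.

On the unit ball around $\theta_g$, the eigenvalues of $\nabla^2\psi$ lie in $[1/K,K]$. On $A_g$, the concave log-likelihood is therefore smaller on the boundary of this ball than at its center, so $\widehat\theta$ exists and lies in the ball. If $\phi$ is the convex conjugate of $\psi$, then $\widehat\theta=\nabla\phi(t)$ and $\widehat\Omega=\nabla^2\phi(t)$. By implicit differentiation, the derivatives of $\phi$ of orders 2 to 8 are $O_*(1)$ on the ball defining $A_g$.

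The $k$th cumulant of $t$ is $m^{1-k}\nabla^k\psi(\theta_g)$. For a unit vector $a$ and $0\le s\le1$,

$$\mathbb E\exp\{ms\,a^\top(t-\mu)\}\le\exp(mKs^2/2).$$

Taking $s=(mK)^{-1/2}$ gives $\mathbb E\|t-\mu\|^p=O_*(n^{-p/2})$ for each $p$. Hence $\mathbb P(A_g^c\mid\theta_g)=O_*(n^{-p})$ and $\mathbb E[\|\widehat\theta-\theta_g\|^p1_{A_g}\mid\theta_g]=O_*(n^{-p/2})$ for each $p$. Since $G=o(n^4)$ in Theorems 4.4 and 4.6, all the $A_g$ occur together with probability tending to one. In those proofs we may multiply the $g$th term of any sum by $1_{A_g}$.

Let $F$ and its derivatives up to order six be bounded by $M$ on the ball defining $A_g$. Expand $F$ to order five at $\mu$. The fourth cumulants, fifth central moments and sixth absolute central moments of $t$ are $O_*(n^{-3})$. By the Cauchy–Schwarz inequality, removing the indicator from the polynomial terms costs $O_*(Mn^{-3})$. With subscripts denoting derivatives at $\mu$ and $\theta_g$,

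$$\mathbb E[F(t)1_{A_g}\mid\theta_g]=F+\frac{F_{ij}\psi_{ij}}{2m}+\frac1{m^2}\Big(\frac{F_{ijk}\psi_{ijk}}6+\frac{F_{ijkl}\psi_{ij}\psi_{kl}}8\Big)+O_*(Mn^{-3}).\tag{A.1}$$

For $F=f\circ\nabla\phi$ we have $\nabla F=\Omega\nabla f$ and $\psi_{ij}\,\partial/\partial t_j=\partial/\partial\vartheta_i$. If $M$ now bounds $f$ and its first six derivatives on the unit ball around $\theta_g$, this gives

$$\mathbb E[f(\widehat\theta)1_{A_g}\mid\theta_g]=f(\theta_g)+\frac1{2m}\operatorname{div}(\Omega\nabla f)(\theta_g)+O_*(Mn^{-2}).\tag{A.2}$$

Take $f(\vartheta)=w(\Omega(\vartheta))^\top(\vartheta-\theta)$. A Taylor expansion gives $m\mathbb Ef(\theta_g)=T_{ij}\partial_jw_i+O(n^{-1/2})$. Also $\frac12\operatorname{div}(\Omega\nabla f)(\theta)=\frac12w_i\partial_j\Omega_{ij}+\Omega_{ij}\partial_jw_i$, and evaluating at $\theta_g$ instead changes this by $O(n^{-1/2})$. This proves Proposition 4.1. $\square$

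### A.2 Proof of Theorem 4.2

**Reduction to rank-one tensors.** Given $J=\Omega^{-1}$, the quantity $\mathcal B$ is linear in $\nabla^3\psi(\theta)$. For $x\ne0$, choose a basis $x_1,\dots,x_D$ with $x_1$ proportional to $x$ and $J=\frac2{9D}\sum_jx_jx_j^\top$. Such a basis is a multiple of the image under $J^{1/2}$ of a suitable orthonormal basis.

Consider the logit model with these covariates in equal proportions, and with offsets making each success probability $1/3$ or $2/3$. It has information $J$ and $\nabla^3\psi(\theta)=\frac2{27D}\sum_j\pm x_j^{\otimes3}$, with arbitrary signs. If $\mathcal B$ vanishes for these models, changing the first sign shows that it vanishes at $x^{\otimes3}$. Such tensors span the symmetric tensors, so $\mathcal B$ then vanishes for all models.

At $\nabla^3\psi=x^{\otimes3}$ we have $\partial_jJ=x_jxx^\top$ and $\partial_j\Omega=-x_jyy^\top$, where $y=\Omega x$ and $x_j$ now denotes a coordinate. Let a dot denote differentiation along $J+sxx^\top$. By (4), $w$ is self-correcting if and only if

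$$x^\top(\Omega+T)\dot w=\tfrac12(x^\top\Omega x)\,x^\top\Omega w\quad\text{for all }x\text{ and all }\Omega\in\mathcal O.\tag{A.3}$$

**Part (i).** The logarithmic derivative of $(\det J)^{1/2}$ is $\frac12x^\top\Omega x$. For $T=0$, (A.3) thus reads $y^\top\dot v=0$, which is (5).

For the weights (2), $v$ is proportional to a column of the adjugate $\operatorname{adj}(\Omega^\beta)$, completed by zeros. The Sherman–Morrison formula gives $z^\top\operatorname{adj}(\Omega^\beta+szz^\top)=z^\top\operatorname{adj}(\Omega^\beta)$ for all $z\in\mathbb R^d$. Hence (5) holds.

**Part (ii).** For $D=1$, (A.3) is the equation $(\Omega+T)\,dw/d\Omega=-w/2$.

**Part (iii).** Replacing $(J,w,x)$ by $(T^{1/2}JT^{1/2},T^{1/2}w,T^{1/2}x)$, we may take $T=\mathrm{Id}$. For $h=(\Omega+\mathrm{Id})w$, (A.3) becomes

$$x^\top\dot h=-\tfrac12(x^\top J^{-1}x)\,x^\top(\mathrm{Id}+J)^{-1}h.$$

Fix a $J$ with distinct eigenvalues. Vary two of them, $a$ and $b$, and rotate their unit eigenvectors $e_1,e_2$ by an angle $\alpha$, with $(a,b,\alpha)$ in a small box. For $x=x_1e_1+x_2e_2$,

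$$xx^\top=x_1^2\,\partial_aJ+x_2^2\,\partial_bJ+\frac{x_1x_2}{a-b}\,\partial_\alpha J.$$

Put $h_i=e_i^\top h$ and note that $\partial_\alpha e_2=-e_1$. The coefficients of $x_1^3$, $x_2^3$ and $x_1x_2^2$ give

$$\partial_ah_1=-\frac{h_1}{2a(1+a)},\qquad \partial_bh_2=-\frac{h_2}{2b(1+b)},\qquad \partial_bh_1+\frac{\partial_\alpha h_2+h_1}{a-b}=-\frac{h_1}{2b(1+a)}.$$

By the first two equations,

$$(h_1,h_2)=(1+1/a)^{1/2}(1+1/b)^{1/2}\,\big(f(b,\alpha),k(a,\alpha)\big)$$

for some functions $f$ and $k$. The third equation then reads

$$\partial_\alpha k=-f-(a-b)\,\partial_bf+\frac{(a-b)^2f}{2b(1+b)(1+a)}.$$

The left side is free of $b$. As a function of $a$, the right side is a combination of the linearly independent functions $(1+a)^{-1}$, $1$ and $1+a$. Each coefficient is therefore free of $b$.

The coefficient of $(1+a)^{-1}$ is $(1+b)f/(2b)$, so $f=c(\alpha)\,b/(1+b)$. The coefficient of $1+a$ is then

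$$-\partial_bf+\frac f{2b(1+b)}=-\frac{c(\alpha)}{2(1+b)^2},$$

which forces $c=0$. Thus $h_1=0$. Any eigenvector can serve as $e_1$, so $h(J)=0$. Matrices with distinct eigenvalues are dense, so $w=0$. $\square$

### A.3 Proof of Proposition 4.3

Put $s^2=\Sigma+1/n$, so that $ns^2\ge1$. At all points within distance one of the segment from $\theta$ to $\theta_g$,

$$u=O_*(1/s),\qquad u^{(k)}=O_*\big(1/(ns^3)\big),\quad1\le k\le6.\tag{A.4}$$

By Assumption He, $\mathbb E[(1+\eta^4)e^{C|\theta_g|}]$ is bounded for each $C$. The $O_*$ bounds can therefore be integrated against powers of $|\eta|$ up to four.

Apply (A.2) to $f(\vartheta)=u(\vartheta)(\vartheta-\theta)$. At $\theta_g$ we have $(\Omega f')'=\Omega'u+2\Omega u'+\delta(\Omega u')'$. Differentiating the definition of $u$ gives $(\Omega'u+2\Omega u')/(2m)=-\Sigma u'$. Hence

$$\mathbb E[f(\widehat\theta)1_{A_g}\mid\theta_g]=\delta u(\theta_g)-\Sigma u'(\theta_g)+\frac\delta{2m}(\Omega u')'(\theta_g)+O_*(n^{-2}/s).$$

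Since $\mathbb E\delta=0$, we may subtract $(\Omega u')'(\theta)$ inside the third term when taking its mean. That mean is then $O(\Sigma/(n^2s^3))=O(n^{-2}/s)$. As $1/s\le\sqrt n$, (6) follows.

The expectation on the right of (6) equals

$$\mathbb E\big[\delta\{u(\theta_g)-u(\theta)-\delta u'(\theta)\}\big]-\Sigma\,\mathbb E[u'(\theta_g)-u'(\theta)].$$

By (A.4) this is $O(\Sigma^{3/2}/(ns^3))=O(1/n)$. For normal $\delta$ it vanishes by Gaussian integration by parts. $\square$

### A.4 Proof of Theorem 4.4

**Known $\Sigma$.** Put $Y_g=(\widehat\theta_g-\theta)1_{A_g}/s$. Then $\mathbb E[e^{C|\theta_g|}Y_g^4]=O(1)$ for each $C$. Formula (A.2) gives

$$\mathbb EY_g=O(n^{-1/2}),\qquad s^2\mathbb EY_g^2=\Sigma+\frac{\mathbb E[\Omega_g(\theta_g)+\delta_g\Omega_g'(\theta_g)]}{n_g}+O(n^{-2})=v_g\{1+O(n^{-1/2})\}.\tag{A.5}$$

Let $\xi_g=s\,u_g(\widehat\theta_g)Y_g$. By (A.4), $\mathbb E\xi_g^4=O(1)$ and $\xi_g=s\,v_g^{-1/2}Y_g+O_*(n^{-1/2})Y_g^2$. Hence $\operatorname{Var}\xi_g\to1$ uniformly in $g$. By Proposition 4.3, $\sqrt G\max_g|\mathbb E\xi_g|\to0$ under either growth condition.

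Let $w_g(x)$ be the weight (1) with $x$ in place of $\widehat\Sigma$, and put $U(x)=s^2\sum_gw_g(x)Y_g$. Then $U(\Sigma)=\sum_gc_g\xi_g$, where the constants $c_g=s\,\bar v_g^{-1/2}$ are bounded above and away from zero. Lyapunov's theorem gives $U(\Sigma)/(\sum_gc_g^2)^{1/2}\xrightarrow{d}\mathcal N(0,1)$.

**The heterogeneity variance.** On $\bigcap_gA_g$, $\widehat\Sigma$ is the positive part of

$$\frac1G\sum_g\Big(s^2Y_g^2-\frac{\widehat\Omega_g1_{A_g}}{n_g}\Big)-s^2\Big(\frac1G\sum_gY_g\Big)^2.$$

We have $\mathbb E[\delta_g\Omega_g'(\theta_g)]=O(\Sigma)$. By (A.2) and (A.5), each term of the first sum has mean $\Sigma+O(s^2/n)$ and variance $O(s^4)$. The squared average is $O_{\mathbb P}(1/G+1/n)$. Thus

$$\widehat\Sigma-\Sigma=s^2O_{\mathbb P}(\varepsilon),\qquad \varepsilon=G^{-1/2}+n^{-1}.$$

**Effect of estimating $\Sigma$.** Write $s^4w_g'(\Sigma)=\ell_g(\widehat\theta_g)$. Direct differentiation gives $\ell_g(\theta)=O(1)$ and $\ell_g'=O_*(1/(ns^2))$. Hence

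$$s^2U'(\Sigma)=\sum_g\big\{\ell_g(\theta)Y_g+O_*(n^{-1/2})Y_g^2\big\}=O_{\mathbb P}(\sqrt G+G/\sqrt n).$$

For $x\ge0$ with $|x-\Sigma|\le s^2/2$, we have $x+1/n\ge s^2/2$. So $s^4w_g'(x)$ and $s^6w_g''(x)$ are $O_*(1)$ on $A_g$, uniformly in such $x$, and $s^4\sup_x|U''(x)|=O_{\mathbb P}(G)$. Taylor's formula gives

$$G^{-1/2}\{U(\widehat\Sigma)-U(\Sigma)\}=O_{\mathbb P}\big(\varepsilon+\varepsilon\sqrt{G/n}+\varepsilon^2\sqrt G\big),$$

which is $o_{\mathbb P}(1)$ because $G=o(n^3)$.

On $\bigcap_gA_g$, the statistic of the theorem is $U(\widehat\Sigma)$ divided by the square root of $s^2\sum_g(\widehat\Sigma+\omega_g/n_g)^{-1}$. The latter equals $\{1+o_{\mathbb P}(1)\}\sum_gc_g^2$, which proves the limit law.

**Variance.** The same derivative bounds give $s^2\sum_g\widehat w_g=s^2\sum_g(v_g\bar v_g)^{-1/2}+o_{\mathbb P}(G)$. Hence $\widehat{\mathcal V}/\mathcal V\to1$ in probability.

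Put $z_g=(v_g/\bar v_g)^{1/2}$. Averaging over $g$ with probabilities proportional to $1/\bar v_g$, Jensen's inequality gives $\mathcal V\sum_g\bar v_g^{-1}=(\mathbb Ez^{-1})^{-2}\le\mathbb Ez^2$. With probabilities proportional to $1/v_g$, Kantorovich's inequality gives $\mathcal V\sum_gv_g^{-1}=\mathbb Ez^2/(\mathbb Ez)^2\le(1+r)^2/(4r)$. These are the bounds in (7). $\square$

### A.5 Proof of Proposition 4.5

Let $w=(\det\Omega)^{-1/2}v$ be the $i$th row of $\widehat W_g/n_g$, completed by zeros and viewed as a function of $\Omega$. The first identity follows from (A.2), because the $1/m$ term is (4) with $T=0$, which vanishes by Theorem 4.2(i).

For the second identity it suffices to prove that, for a fixed vector $a$,

$$\mathbb E\Big[\big\{m\,w(\widehat\Omega)^\top(\widehat\theta-\theta_g)\;a^\top(\widehat\theta-\theta_g)-w(\widehat\Omega)^\top\widehat\Omega a\big\}1_{A_g}\Big]=O(n^{-2}).\tag{A.6}$$

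Indeed, one then takes for $a$ the $i$th coordinate vector and sums over $i\le d$. By (A.1), the left side of (A.6) is $c_0+c_1/m+O(n^{-2})$. We show that $c_0=c_1=0$.

**Normalization.** The divergence of $t\mapsto v(\nabla^2\phi(t))$ is linear in $\nabla^3\phi$. By (5) it vanishes at each $y^{\otimes3}$, and hence identically.

Subtract from $\phi$ its tangent plane at $\mu$, and replace $(t,v,a)$ by $(L(t-\mu),Lv,La)$ with $L=\Omega(\theta_g)^{1/2}$. This keeps $v$ divergence-free and only multiplies the determinant factor by a constant. So we may assume that

$$\phi(t)=\tfrac12\|t\|^2+P(t)+\Gamma(t)+O(\|t\|^5),$$

with $P$ and $\Gamma$ homogeneous of degrees three and four. Then $\psi_{ijk}=-P_{ijk}$.

Put $\epsilon=m^{-1/2}$, $t=\epsilon x$, $\Phi(x)=\epsilon^{-2}\phi(\epsilon x)$, $h=a^\top\nabla\Phi$ and $j=(\det\nabla^2\Phi)^{-1/2}$. The expression in braces in (A.6) is $jR$, where

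$$R=h\,v^\top\nabla\Phi-v^\top\nabla h=-e^{\Phi}\operatorname{div}(h\,v\,e^{-\Phi}).\tag{A.7}$$

**Reduction to a Gaussian integral.** From here on, $\mathbb E$ is taken over $x\sim\mathcal N(0,\mathrm{Id})$ and $\Delta$ is the Laplacian. Expand $jR=p_0+\epsilon p_1+\epsilon^2p_2+\cdots$. Then $p_0=(a^\top x)(v_0^\top x)-a^\top v_0$, where $v_0$ is the value of $v$ at the origin, and $p_1$ is a polynomial of degree at most three.

Let $q=\frac12\Delta P-P$. This is the third-order Hermite polynomial that satisfies $\mathbb E[p_1q]=\frac16\psi_{ijk}\partial_{ijk}p_1$. Formula (A.1) therefore says that $c_0=\mathbb Ep_0=0$ and $c_1=\mathbb E[p_1q+p_2]$. In other words, $c_1$ is the mean of the $\epsilon^2$ coefficient of $R\,j\,(1+\epsilon q)$.

On the other hand, the $\epsilon^2$ coefficient of $R\,e^{-\epsilon P-\epsilon^2\Gamma}$ has mean zero. By (A.7), its product with the Gaussian density is the divergence of a polynomial field times that density.

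With $|\cdot|$ the Frobenius norm,

$$\log j=-\tfrac\epsilon2\Delta P+\epsilon^2\big(\tfrac14|\nabla^2P|^2-\tfrac12\Delta\Gamma\big)+\cdots.$$

It follows that $j(1+\epsilon q)-e^{-\epsilon P-\epsilon^2\Gamma}=\epsilon^2\pi+O(\epsilon^3)$, where

$$\pi=\big(\Gamma-\tfrac12\Delta\Gamma\big)+\tfrac14|\nabla^2P|^2-\tfrac18(\Delta P)^2+\tfrac12P\Delta P-\tfrac12P^2.$$

Hence $c_1=\mathbb E[p_0\pi]=a^\top\mathbb E[\nabla^2\pi]\,v_0$, by Gaussian integration by parts.

**The integral vanishes.** The formula for $\pi$ holds in any orthonormal coordinates, so it is enough to show that $\mathbb E\,\partial_{11}\pi=0$. Write $\partial_1P=\frac12x^\top\Lambda x$, $\Delta P=b^\top x$ and $\partial_{11}P=c^\top x$. Then $\operatorname{tr}\Lambda=b_1$ and $\mathbb E\nabla P=b/2$. The five terms of $\pi$ contribute, in order,

$$0,\qquad\tfrac12|\Lambda|^2,\qquad-\tfrac14b_1^2,\qquad\tfrac12b^\top c+\tfrac12b_1^2,\qquad-\tfrac14b_1^2-\tfrac12|\Lambda|^2-\tfrac12b^\top c.$$

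The first is zero because the mean of the quadratic form $\partial_{11}\Gamma$ is half its Laplacian. The last is $-\mathbb E[(\partial_1P)^2+P\,\partial_{11}P]$. The five contributions sum to zero. $\square$

### A.6 Proof of Theorem 4.6

On $A_g$, the number $\widehat\rho_g$ and the eigenvalues of $\widehat W_g/n$ are bounded above and away from zero. In every $L^p$, up to $O(n^{-1/2})$, the matrix $\widehat\Omega_g1_{A_g}$ equals $\Omega_g(\theta_g)$ and the vector $\sqrt{n_g}(\widehat\theta_g-\theta_g)1_{A_g}$ equals $\sqrt{n_g}\,\Omega_g(\theta_g)(t_g-\mu_g)$. The latter has variance $\Omega_g(\theta_g)$, and its third and fourth cumulants are $O(n^{-1/2})$.

Put $\zeta_g=n^{-1/2}\widehat W_ge_g1_{A_g}$ and $\xi_g=(e_g^\top\widehat W_ge_g-d\widehat\rho_g)1_{A_g}$. They have bounded moments of every order. By Proposition 4.5 and the previous paragraph,

$$\mathbb E\zeta_g=O(n^{-3/2}),\qquad\operatorname{Var}\zeta_g=\frac{n_g}n\rho_g^2(\Omega_g^\beta)^{-1}+o(1),$$

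$$\mathbb E\xi_g=O(n^{-2}),\qquad\operatorname{Var}\xi_g=2d\rho_g^2+o(1).$$

**Part (i).** Let $H_k=\sum_g\rho_g^kn_g(\Omega_g^\beta)^{-1}$. Markov's inequality gives $\sum_g\widehat W_g=H_1+o_{\mathbb P}(N)$ and $\sum_g\widehat\rho_g\widehat W_g=H_2+o_{\mathbb P}(N)$. The limit law follows from Lyapunov's theorem for $\sum_g\zeta_g$, whose mean is $o(\sqrt G)$.

The asymptotic variance is $H_1^{-1}H_2H_1^{-1}$. Let $\rho_-$ and $\rho_+$ be the extreme values of $\rho_g$. Using $(\rho_+-\rho_g)(\rho_g-\rho_-)\ge0$ and then completing the square,

$$H_2\preceq(\rho_-+\rho_+)H_1-\rho_-\rho_+H_0\preceq\frac{(\rho_-+\rho_+)^2}{4\rho_-\rho_+}H_1H_0^{-1}H_1.$$

This is the variance bound.

**Part (ii).** Since $G=o(n^4)$, the mean of $\sum_g\xi_g$ is $o(\sqrt G)$. Lyapunov's theorem gives $\sum_g\xi_g/(2d\sum_g\widehat\rho_g^{\,2})^{1/2}\xrightarrow{d}\mathcal N(0,1)$.

Equip $(\mathbb R^d)^G$ with the inner product $\langle x,y\rangle=\sum_gx_g^\top\widehat W_gy_g$. Let $\Pi$ be the orthogonal projection on constant sequences, and put $b_g=\beta_g-\bar\beta$. On $\bigcap_gA_g$, the numerator of $\widetilde Q$ is

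$$\sum_g\xi_g+\|b-\Pi b\|^2+2\langle b,e\rangle-2\langle\Pi b,\Pi e\rangle-\|\Pi e\|^2.$$

Put $\ell=1+G/n^3$, which is $o(\sqrt G)$. The mean and variance of $\zeta_g$ give $\|\Pi e\|^2=O_{\mathbb P}(\ell)$ and $\langle b,e\rangle=O_{\mathbb P}(\sqrt{\ell N}\Delta)$. The eigenvalue bounds give $\|\Pi b\|^2\le CN\Delta^2$ and $\|b-\Pi b\|^2\ge N\Delta^2/C$.

If $\Delta=0$, the numerator is $\sum_g\xi_g+o_{\mathbb P}(\sqrt G)$. If $N\Delta^2/\sqrt G\to\infty$, the term $\|b-\Pi b\|^2$ dominates all the others, as well as the denominator, which is of order $\sqrt G$. $\square$

### A.7 Proof of Theorem 4.7

**Part (i).** Put $X_0=X-u\gamma^\top$, $H=Z^\top X$ and $H_0=Z^\top X_0$, so that $H=H_0+(Z^\top u)\gamma^\top$.

By Cramer's rule, the $i$th entry of $\operatorname{adj}(H)Z^\top u$ is the determinant of $H$ with column $i$ replaced by $Z^\top u$. It is unchanged when multiples of $Z^\top u$ are removed from the other columns. Together with the matrix determinant lemma, this gives

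$$(\det H)(\widehat\theta-\theta_g)=\operatorname{adj}(H_0)Z^\top u=:c,\qquad\det H=\det H_0+\gamma^\top c.$$

The residual vector therefore satisfies

$$(\det H)(y-X\widehat\theta)=(\det H)u-Xc=(\det H_0)u-X_0c=:e.$$

Since $S$ is quadratic, $\det\widehat V=(\det H)^{-2D-2}\det S(e)$. With $\sigma=(\det S(e))^{1/(2D+2)}$ we obtain $\widehat w=\det H/\sigma$. Take $k=c/\sigma$ and $w_0=\det H_0/\sigma$. Given $(Z,X_0)$, both $c$ and $e$ are linear in $u$. So $k$ is odd and $w_0$ is even.

**Part (ii).** The $\zeta_g=a^\top k_g$ are independent and symmetric. Given their absolute values, their signs are independent and uniform, and Hoeffding's inequality applies.

**Part (iii).** Here $\zeta_g=a^\top k_g+\widehat w_g\,a^\top\delta_g$. The weight is a function of $(Z_g,X_g,u_g)$, so the second term is integrable and centered. The first is then integrable and symmetric. Thus $\mathbb E\zeta_g=0$, and Lyapunov's theorem applies to $\sum_g\zeta_g$. By the von Bahr–Esseen inequality,

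$$\mathbb E\Big|\sum_g(\zeta_g^2-\mathbb E\zeta_g^2)\Big|^{3/2}\le C\sum_g\mathbb E|\zeta_g|^3,$$

so $\sum_g\zeta_g^2/\sum_g\mathbb E\zeta_g^2\to1$ in probability. $\square$

**Moments in the normal case.** Let $D=1$, let $Z$ be fixed and let $S(e)=\|Z\|^2\|e\|^2/m$. With i.i.d. nondegenerate normal errors, $X_0$ is a multiple of $Z$ plus a normal error independent of $u$. Since $Z^\top e=0$, the vector $e=H_0u-cX_0$ is unchanged when $u$ and $X_0$ are projected off $Z$. These projections are independent of $(H_0,c)$.

Hence $\|e\|^2$ is a positive definite quadratic form in $(H_0,c)$ times an independent $\chi^2_{m-1}$ variable. Both $|k|$ and $|w_0|$ are then at most a constant times $(H_0^2+c^2)^{1/4}(\chi^2_{m-1})^{-1/4}$. This bound has a finite third moment when $m\ge3$.
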